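# Verifying Epistemic Gossip Protocols on Rings of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric gossip protocol is meant to work for any number of agents, but the known decision procedures treat one number at a time. We study verification for all numbers of agents at once, for push-pull calls on directed rings and guards without nested modalities. If each clause of the guard concerns a single secret and the two parties of the call, it is decidable whether a protocol is correct and terminates on every ring. The same holds with fair termination. If clauses may relate nearby secrets and mention a third agent, both problems are $\Pi^0_1$-complete, even for protocols that always terminate.

## 1 Introduction

In the gossip problem each of $n$ agents starts with a secret, and two agents who call each other pool the secrets they hold. In an epistemic gossip protocol [5, 1] each agent decides whether to call on the basis of her knowledge. Apt, Grossi and van der Hoek [1] gave such protocols an operational semantics and analysed four of them, R1–R4, on directed rings. Each is a single program intended for every $n$, and $n$ matters: R2 is correct for three and four agents and incorrect from five on. Their paper ends by asking whether its correctness proofs can be formalized in a logic and carried out automatically.

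Later work answers this question for a fixed set of agents. Apt and Wojtczak proved that correctness, termination and fair termination are decidable for non-nested guards [4], and obtained similar results with common knowledge [3]. Complete axiomatizations of logics of gossip appear in [9, 8]. The proofs in [1], however, concern all $n$ at once. To our knowledge, no decidability or undecidability result is known for such statements about epistemic gossip protocols.

General results on parameterized systems do not settle the matter. The classical undecidability theorem [2] concerns freely programmable processes, whereas a gossiping agent has no variables and cannot choose what she sends. Cutoff theorems [10, 11] concern finite-state components, whereas a gossiping agent holds unboundedly many secrets and recalls all her calls. The regular model checking of knowledge in [14] concerns public announcements.

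**Contribution of the paper and outline.** We use the push-pull ring model of [1] with non-nested guards (Section 2). We first consider *simple* guards, whose clauses each speak about one secret, the caller and the callee. This class contains R1–R4. We show that it is decidable whether such a protocol is correct and terminates for all $n$, and whether it is correct and fairly terminates for all $n$ (Section 3). The main step is that every faulty protocol reveals a fault in a run with boundedly many calls per agent.

We then let clauses relate nearby secrets and mention one more agent. Both problems become undecidable, so for these protocols no effective proof system is sound and complete (Section 4). The longer proofs are in the appendix.

As for methods, the decision procedure ends with an application of Büchi's theorem [6], and one case uses the classical splicing of crossing sequences. In the undecidability proof we store counters as differences between the times of irreversible events. We take this idea from the simulation of counter machines by freezing cellular automata [13]; see also [7].

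## 2 Gossip protocols over rings

### 2.1 Syntax

There are $n\ge3$ agents on a directed ring. For an integer $d$, the agent $d$ places after $i$ is $i\oplus d$, and $i\ominus d$ stands for $i\oplus(-d)$. The secret of $i\oplus d$ is $I\oplus d$. A **protocol** is given by a guard $\psi$, and each agent $i$ runs the program
$$*[\psi\to(i,i\oplus1)].$$

A *secret term* has the form $I\oplus d$ or $J\oplus d$. A *clause* is a Boolean combination of formulas $F_iS$ and $K_i\phi$, where $\phi$ is a Boolean combination of atoms $F_{i\oplus d}S$ and $S$ ranges over secret terms. We read $F_aS$ as "$a$ holds $S$".

A **local guard** is a Boolean combination of clauses without $J$ and of formulas $\bigvee_{j=1}^n\chi$, where $\chi$ is a clause. It is **simple** if each of its clauses contains only one secret term and no agents other than $i$ and $i\oplus1$. We call protocols local or simple accordingly. The four ring protocols of [1] are simple:

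| Protocol | Guard |
|---|---|
| R1 | $\bigvee_j(F_iJ\wedge K_i\neg F_{i\oplus1}J)$ |
| R2 | $\neg K_iF_{i\oplus1}(I\ominus1)$ |
| R3 | $\bigvee_j\neg F_iJ\ \vee\ \neg K_iF_{i\oplus1}(I\ominus1)$ |
| R4 | $\bigvee_j(F_iJ\wedge\neg K_iF_{i\oplus1}J)$ |

### 2.2 Semantics

We refer to $(x,x\oplus1)$ as the call on **edge** $x$. Its *result* is the union of the two agents' sets of secrets, which both hold afterwards. A set containing all secrets is *full*, and an agent with a full set is an *expert*.

The **view** of an agent lists the partner and the result of each call she took part in. The formula $K_x\phi$ holds after a call sequence if $\phi$ holds after every finite sequence of ring calls that gives $x$ the same view. So the agents know the ring, but not the protocol.

An agent is *enabled* if her guard is true, and *disabled* otherwise. A **run** is a finite call sequence in which every caller is enabled when she calls. A **computation** is a maximal such sequence, possibly infinite. It is *fair* if it is finite or every agent enabled infinitely often calls infinitely often.

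### 2.3 Correctness

A protocol is *correct* for $n$ if all agents are experts at the end of every finite computation. It *terminates* if all computations are finite, and *fairly terminates* if all fair ones are. It **succeeds** for $n$ if it is correct and terminates, and **fairly succeeds** if it is correct and fairly terminates.

**Theorem 2.1.** *For simple push-pull protocols on directed rings, it is decidable whether a protocol succeeds for all $n\ge3$, and whether it fairly succeeds for all $n\ge3$.*

**Theorem 2.2.** *For local push-pull protocols on directed rings, both problems are $\Pi^0_1$-complete. Hardness holds for protocols that terminate for every $n$ and mention only three agents $i$, $i\oplus1$ and $i\oplus c$, where $c$ depends on the protocol.*

### 2.4 Tokens

We name agents, secrets and edges by integers, read modulo $n$. To each integer $x$ we attach integers $l_x$ and $r_x$, both initially $x$. A call on edge $x$ performs
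$$l_{x+1}:=l_x,\qquad r_x:=r_{x+1},$$
and the same at all translates of $x$ by multiples of $n$. Both $l_x$ and $r_x$ are non-decreasing in $x$. Over time $l_x$ can only decrease and $r_x$ can only increase.

Modulo $n$, the interval $[l_x,r_x]$ is the set $Q_x$ of secrets held by $x$. The interval $[l_{x+1},r_x]$ is the result $E_x$ of the last call on edge $x$, and is empty if the edge is unused. Agent $x$ is **pending** if $l_x<l_{x+1}$. When $E_x$ is not full, this is equivalent to $Q_x\ne E_x$. A call on edge $x$ is **idle** if it leaves the set $E_x$ unchanged. Each edge has at most $n$ calls that are not idle.

The values of $l$ are **left tokens** and the values of $r$ are **right tokens**. By a token we mean a left token unless stated otherwise. Token $v$ **crosses** edge $x$, and is **received** by $x+1$, when $l_{x+1}$ changes to $v$. A right token $v$ crosses edge $x$ when $r_x$ changes to $v$. The **journey** of a token of either kind to an agent consists of the calls in which it crosses the edges from its starting position to that agent.

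A call *precedes* each later call with which it shares an agent. The **past** of $x$ is the closure under predecessors of the calls she took part in. All results in it are contained in $Q_x$. The following holds by induction on the length of the sequence.

**Fact 2.3.**

(i) *Take a set of calls of a run that is closed under predecessors. Listed in any order that respects precedence, it gives each agent a prefix of her view, and so is a run.*

(ii) *Deleting calls from a sequence can only increase the values $l_x$ and decrease the values $r_x$ at corresponding moments. If a journey is retained, its token crosses the same edges in the same calls.*

Tokens that stay apart while travelling in one direction force secrets to travel in the other.

**Lemma 2.4.** *Let $v_0<\dots<v_j$ be left tokens such that each $v_h$ crosses edge $x+h$. Then $r_x\ge x+j+1$ once $v_0$ has crossed edge $x$. Symmetrically, let $v_0>\dots>v_j$ be right tokens such that each $v_h$ crosses edge $x-h$. Then $l_{x+1}\le x-j$ once $v_0$ has crossed edge $x$.*

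## 3 Simple protocols

**What the caller knows.** Let $N_x$ be the set of secrets $S$ for which $K_xF_{x+1}S$ holds. It can be much larger than $E_x$. For $n=3$, after $(3,1),(2,3),(3,1)$ agent 1 knows that agent 2 is an expert, although they never spoke.

Call an expert **exceptional** if her edge is unused. If we number the agents so that she is $n$, she has received token 1. Her **reach** is the least $m\ge2$ such that she has not received token $m$. So $m\le n$.

**Proposition 3.1.**

(i) *$K_x\neg F_{x+1}S$ holds iff $Q_x=\{S\}$.*

(ii) *If edge $x$ has been used, then $N_x=E_x$.*

(iii) *If edge $x$ is unused and $x$ is not an expert, then $N_x=\{x+1\}$.*

(iv) *If agent $n$ is exceptional with reach $m$, then $N_n=[1,m]$.*

A simple clause about $S$ is a Boolean function of $F_xS$, $K_xF_{x+1}S$ and $K_x\neg F_{x+1}S$. Hence a simple guard depends only on $Q_x$, $E_x$ and, for an exceptional agent, her reach. In particular, deleting the idle calls from a run yields a run.

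**Types.** Fix a simple protocol and a number $k\ge2$ bounding the absolute values of its offsets. Let $n>2k$. The **window** of $x$ is $[x-k,x+k]$. The **type** of $x$ records

- which secrets of the window, relative to $x$, lie in $Q_x$ and which lie in $N_x$,
- whether $Q_x\subseteq N_x$, and
- whether $x$ is an expert.

The type determines the guard, independently of $n$. Indeed, if the edge is used, the last two items tell whether $Q_x\setminus N_x$ and the complement of $Q_x$ are empty. If it is unused, every combination of truth values of the three formulas above that occurs for some secret occurs for $x$, $x+1$ or $x+2$.

A set is **late** if it misses fewer than $k$ secrets, and agent $x$ is late if $Q_x$ is. An interval that contains $x$ and is not late meets no other translate of the window. So if $x$ is not late, her type is determined by whether she is pending and by the parts of $[l_x,r_x]$ and $[l_{x+1},r_x]$ inside the window.

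Edge $x$ is **saturated** if $[x-k,x+k]\subseteq[l_{x+1},r_x]$. If it is saturated and $E_x$ is not full, then $x$ has one of three types:

- $\sigma_0$: not pending;
- $\sigma_1$: pending and not an expert;
- $\sigma_2$: pending and an expert.

**How a protocol can fail.** The **stretch** of a non-expert $y$ consists of the agents $y,y-1,\dots$ up to and including the first expert. If there is no expert, it consists of all agents.

**Definition 3.2.** A run reaches

- a **trap** if some non-expert $y$ is disabled, and so is every agent $x$ in her stretch with $Q_x\ne E_x$;
- a **loop** if some agent $y$ with $Q_y=E_y$ is enabled; the loop is *final* if $E_y$ is full;
- a **jam** if $n>2k$ and some agent $x$ with $l_x\le x-k$ is pending, disabled and not late.

**Proposition 3.3.** *Consider a simple protocol.*

(i) *It fairly succeeds for $n$ iff no run reaches a trap or a final loop.*

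(ii) *It succeeds for $n$ iff no run reaches a trap or a loop.*

(iii) *If a run for $n$ reaches a jam, then a run for $2n$ reaches a trap.*

Even without idle calls, the number of calls on an edge can grow with $n$. Call a run **$B$-bounded** if it has at most $B$ calls on each edge. The next proposition is the core of the decision procedure.

**Proposition 3.4.** *There is a number $B$, computable from $k$, with the following properties.*

(i) *If a trap is reachable for some $n$, then for some $n'$ a $B$-bounded run reaches a trap or a jam.*

(ii) *Suppose that no trap is reachable for any $n$. If a loop, respectively a final loop, is reachable for some $n$, then for some $n'$ a $B$-bounded run reaches one.*

**The decision procedure.** By Propositions 3.3 and 3.4, the protocol succeeds for all $n$ iff no $B$-bounded run on any ring reaches a trap, a jam or a loop. For fair success, replace "loop" by "final loop".

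Code a $B$-bounded call sequence by a word of length $n$. Its $x$-th letter is the sequence of at most $2B$ symbols *in* and *out* describing the calls of $x$. The following are expressible in monadic second-order logic over this word.

- The word codes a call sequence. This says that $n\ge3$, that each agent has as many *out* symbols as her successor has *in* symbols, and that the resulting precedence relation is acyclic.
- Secret $z$ belongs to the result of a given call. This says that a chain of precedences, possibly empty, leads to it from a call involving $z$.

From these we can define $Q_x$, $E_x$ and, by Proposition 3.1, $N_x$ at each point of the view of $x$. We can therefore say that the guard holds before every *out*, and that the run reaches a trap, a jam, a loop or a final loop. Satisfiability of monadic second-order sentences over finite words is decidable [6]. This proves Theorem 2.1.

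## 4 Local protocols

We now simulate a counter machine. The data will be the sets
$$X_x=\{\text{tokens that have crossed edge }x\},$$
and we call $X_x$ **row** $x$. Agent $x$ receives $X_{x-1}$ in decreasing order and sends $X_x\subseteq X_{x-1}\cup\{x\}$. She drops a token when the next one arrives before she calls.

**Reading the rows.** Fix $c\ge3$. An agent is **roomy** if she misses at least $c$ secrets. This is expressed by $\bigvee_j\bigwedge_{0\le d<c}\neg F_i(J\oplus d)$. Put
$$\mathit{In}(J):=K_i\big(F_{i\oplus c}J\to F_{i\oplus c}(J\oplus1)\big),\qquad \mathit{Out}(J):=\neg K_i\big(F_{i\oplus c}J\to F_{i\oplus c}(J\ominus1)\big).$$

**Proposition 4.1.** *Let $x$ be roomy after a sequence of calls made by pending agents, and let $l_x\le p<x$.*

(i) *If $p\le l_{x+1}+c-3$, then $\mathit{In}(p)$ holds for $x$ iff $p\in X_{x-1}$.*

(ii) *If $\mathit{Out}(p)$ holds for $x$, then $p\in X_x$.*

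(iii) *If edge $x$ has been used and $l_{x+2}=u$ at the time of its last call, then $\mathit{Out}(u)$ holds for $x$.*

**Coding a machine.** Let $M$ be a deterministic two-counter machine that starts in a non-halting state with both counters zero. Non-halting of such machines is $\Pi^0_1$-complete [12].

A *step* $\delta$ consists of a non-halting state and two flags telling which counters are zero. It determines a next state and changes $\delta_1,\delta_2\in\{-1,0,1\}$ of the counters. At most one change is non-zero, and a zero counter is never decremented. Choose $d_0,d_1,d_2\in\{1,2\}$ with $d_h-d_0=\delta_h$ for $h=1,2$.

We use the following **blocks** of letters, where different blocks have different letters. Each letter except $O$ has a **source**.

- The initial block is $O,Z_0,Z_1,Z_2$. The source of each $Z_h$ is $O$. Its next state is the initial state of $M$.
- The block of a step $\delta$ is $H_0,H_1,H_2,Z_0,Z_1,Z_2$. It may follow any block whose next state is the state of $\delta$. The source of $H_h$ is $Z_h$ of the preceding block. The source of $Z_h$ is $H_h$ if $d_h=2$, and $Z_h$ of the preceding block otherwise.

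Suppose that each letter in a sequence of blocks has a value exceeding that of its source by one. Then the differences $Z_1-Z_0$ and $Z_2-Z_0$ start at zero and change as the counters do.

Assign distinct integers $g(\alpha)\ge3$ to the letters. Put $W=12(\max g+2)$ and $c=W+3$. A **unit** is a pair $(s,\alpha)$ of an integer and a letter. It **occurs** in a row $X$ if $X\cap[s-2,s+g(\alpha)]$ is one of
$$\{s-2,\ s-1,\ s,\ s+g(\alpha)\}\quad(\textbf{alive}),\qquad\{s-2,\ s,\ s+g(\alpha)\}\quad(\textbf{dead}).$$
We call $s$ its *separator* and $s-1$ its *bit*. The unit before it is one with separator $s+g(\alpha)+2$.

A **context** of a unit is a chain of units before it that spells the earlier letters of its block and, unless that block is initial, a whole block that may precede it. A context lies within $[s,s+W]$.

**The protocol $P_M$.** For a roomy agent $x$ write $s=l_{x+1}$ and $v=l_x$. We define four conditions.

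- *Critical*: $s\le x-3$, $v\in\{s-1,s-2\}$, and neither $\mathit{Out}(s+1)$ nor $\mathit{Out}(s+2)$ holds.
- *Birth*: $v=s-1$, and $X_{x-1}$ contains every element of $[s-1,s+W]$ that is smaller than $x$.
- *Step*: for some letter $\alpha$ we have $s+g(\alpha)<x$ and $\mathit{Out}(s+g(\alpha))$, no element of $X_{x-1}$ lies strictly between $s$ and $s+g(\alpha)$, and one of the following holds.
  1. $s-1\notin X_{x-1}$, or $\alpha=O$.
  2. A context of $(s,\alpha)$ occurs in $X_{x-1}$, and the source is dead there iff $v=s-2$. Moreover, if $v=s-2$ and the source is $Z_0$ of the preceding block, the *zero test* is passed: for $h=1,2$, the unit $Z_h$ of the preceding block is dead in $X_{x-1}$ iff the step of $\alpha$ flags counter $h$ as zero.
- *Stop*: the unit $(s-g(\alpha),\alpha)$ occurs dead in $X_{x-1}$, where $\alpha$ is the letter $Z_0$ of some block whose next state is halting.

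The guard of $P_M$ is
$$\bigvee_j(F_iJ\wedge\neg K_iF_{i\oplus1}J)\ \wedge\ \neg\Big(\mathit{Roomy}\wedge\big(\mathit{Stop}\vee(\mathit{Critical}\wedge\neg\mathit{Birth}\wedge\neg\mathit{Step})\big)\Big).$$
So $P_M$ behaves like R4, except that an agent may stop, or may hold back a small batch of secrets that follows a large one.

The first conjunct implies $Q_x\ne E_x$. Hence no call is idle, $P_M$ terminates for every $n$, and Proposition 4.1 applies to all its runs.

The four conditions can be written as local guards over the agents $i,i\oplus1,i\oplus c$:

- The secret $J=s$ is singled out by $K_iF_{i\oplus1}J\wedge\neg K_iF_{i\oplus1}(J\ominus1)$.
- For $0\le d\le W+1$, the inequality $s\le x-d$ is expressed by $K_iF_{i\oplus1}(I\ominus d)$.
- If $s<x$ and $0\le d\le c$, the inequality $v\le s-d$ is expressed by $F_i(J\ominus d)$.
- Membership in $X_{x-1}$ is false outside $[v,x-1]$. For the remaining positions inspected, it is expressed by $\mathit{In}$.

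**Proposition 4.2.** *If Stop never holds for a roomy agent in a run of $P_M$ for $n$, then $P_M$ is correct for $n$.*

**Proposition 4.3.** *If Stop holds for a roomy agent after some run of $P_M$, then $M$ halts.*

**Proposition 4.4.** *If $M$ halts, then $P_M$ is incorrect for some $n$.*

Together these give the hardness part of Theorem 2.2.

For the upper bound, fix $n$. A local guard depends only on the set of distributions of secrets that the agent considers possible. This set is computed from her view by a subset construction, as in [4]. The protocol is thus a finite transition system, for which success and fair success are decidable. So failure for some $n$ is semi-decidable, and Theorem 2.2 follows.

**Corollary 4.5.** *For local push-pull ring protocols, no sound and recursively enumerable proof system proves all true statements "$P$ is correct for all $n$". Also, no computable function of $P$ bounds the least $n$ for which an incorrect protocol $P$ fails.*

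## 5 Conclusions

For push-pull calls on directed rings, correctness together with termination or fair termination can be checked automatically for all $n$, in a class containing the four ring protocols of [1]. With guards that relate nearby secrets and mention a third agent, this is impossible.

Several questions remain. First, the classes between simple and local guards are open, for instance those that relax only one of the two restrictions. Second, Theorem 2.1 decides correctness and termination jointly, and we do not know whether each is decidable separately. We have also not determined the complexity of the problem. Finally, the push and pull modes and complete graphs need separate treatment, since Lemma 2.4 relies on two-way calls along a ring.

## Appendix

### Proof of Lemma 2.4

When $v_{h+1}$ crosses edge $x+h+1$ we have $l_{x+h+1}=v_{h+1}>v_h$, so $v_h$ has not yet crossed edge $x+h$. The crossings therefore take place on the edges $x+j,\dots,x$ in this order, which gives $r_x\ge x+j+1$. The second statement is the mirror image. ∎

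### Proof of Proposition 3.1

(i) If $x$ has taken part in no call, nobody else holds her secret. In all other cases, append calls on the edges $x-2,x-3,\dots,x+1-n$. Agent $x$ does not see them, and they give $S$ to $x+1$.

For the other parts we use a construction. Suppose that all tokens received by $x$ are at least $r_x+1-n$. The **replay** of her view consists of the calls she took part in, in order, with the following calls inserted:

- just before she receives a token $v$, calls on the edges $v,v+1,\dots,x-2$;
- just before a call on edge $x$ that results in $r_x=u$, calls on the edges $u-1,u-2,\dots,x+1$.

The two kinds of inserted calls involve disjoint sets of agents. At the time of the insertion, edge $v-1$, respectively edge $u$, is unused. So exactly the intended token is delivered, and the replay gives $x$ the same view.

(ii) Clearly $E_x\subseteq N_x$, so assume that $E_x$ is not full. Tokens below $r_x+1-n$ arrive only after the last call on edge $x$, and replacing them by $r_x+1-n$ does not change her view. Since $r_x\ge x+1$, agent $x+1$ takes part in no call of the replay after the last call on edge $x$. So there $Q_{x+1}=E_x$.

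(iii) All received tokens are at least $x+2-n$, so $x+1$ takes no part in the replay.

(iv) In every sequence with the same view, each token $v\in[1,m-1]$ crosses edge $v$. By Lemma 2.4, $r_1\ge m$. This suffices if $m=n$.

If $m<n$, start with calls on the edges $m-1,\dots,1$. They give $Q_1=[1,m]$ and move each token $v<m$ to agent $v+1$. Continue with the replay, fetching these tokens from their new positions. Agent 1 takes part in no further call. ∎

### Proof of Proposition 3.3

(i) Consider a trap at $y$. If her stretch ends in an expert $a$, then $Q_a\ne E_a$. So $a$ is disabled, and calls to her change nothing on which her guard depends.

Every other agent of the stretch can be called only from within the stretch. A call by an agent $x$ with $Q_x=E_x$ leaves $Q_{x+1}$ unchanged and ends with $Q_x=E_x$. By induction, the disabled agents of the stretch keep their sets and stay disabled. So $y$ never becomes an expert.

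In a final loop the agent stays enabled forever. Since every run extends to a fair computation, both traps and final loops exclude fair success.

Conversely, in a fair computation all sets $Q_x$, $E_x$ and all guards are eventually constant. Every agent enabled in this limit makes idle calls, so $Q_x=E_x=Q_{x+1}$. If some agent lacks a secret in the limit, choose $y$ who lacks it while $y+1$ holds it. Then $y$ is disabled and we have a trap. Otherwise all agents are experts, and any enabled agent yields a final loop.

(ii) In a loop, $Q_y$ and $E_y$ are as they were just after the last call on edge $y$. So at that moment the call could have been repeated forever. Conversely, an infinite computation contains an idle call, and hence reaches a loop. Now apply (i).

(iii) Restrict the run to the past of the jammed agent $x$. No caller in it is late. Replacing each call on an edge $e$ by calls on $e$ and $e+n$ therefore gives a run for $2n$, with the same values $l,r$ and the same types.

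As long as neither $x$ nor $x+n$ calls, $r_x$ and $l_{x+1}$ are fixed and $l_x\ge l_{x+1}-n$. So $x$ is not late and keeps her type, and the same holds for $x+n$. Hence neither ever calls or becomes an expert. By the proof of (i), a fair continuation reaches a trap. ∎

### Proof of Proposition 3.4

Put
$$n_0=2^{(k+1)^2}+4k+4,\qquad C=6k^2,\qquad B=\max\{n_0,\ C+(C+1)(k+1)\}.$$
We need five lemmas.

**Lemma A.1.** *If no trap is reachable for $n=2k+8$, then type $\sigma_1$ is enabled, and so is at least one of $\sigma_0$ and $\sigma_2$.*

*Proof.* In round $j=1,2,\dots$ let all agents $x\equiv j\pmod 2$ call. After round $j$ these agents have $Q_x=E_x=[x-j+1,x+j]$. The others have
$$Q_x=[x-j,x+j-1],\qquad E_x=[x-j+2,x+j-1],$$
and share one type. While $2j<n$ they are enabled, since otherwise we have a trap. The same argument applies before round 1. After round $k+2$ all edges are saturated and these agents have type $\sigma_1$.

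Take such an agent $x$ and make calls on the edges $x,x+1,x+2,x+4$. All four callers have type $\sigma_1$. Afterwards $x+3$ has type $\sigma_2$ and $x+4$ has type $\sigma_0$. If both were disabled, we would have a trap. ∎

**Lemma A.2.** *Let $x_1<\dots<x_q$, and for each $h$ choose a moment of a given call sequence at which edge $x_h$ is unsaturated. Let $v_h$ and $u_h$ be the values of $l_{x_h}$ and $r_{x_h}$ at that moment.*

(i) *If $v_1<\dots<v_q\le x_1$, then $q\le k+1$.*

(ii) *If $x_q<u_1<\dots<u_q$, then $q\le k$.*

*Proof.* (i) Token $v_{h+2}$ crosses edge $x_1+h$ for $0\le h\le q-2$, and $v_2$ crosses edge $x_1$ before $l_{x_1}$ becomes $v_1$. If $q-2\ge k$, then $v_2\le x_1-k$, and by Lemma 2.4 this crossing saturates edge $x_1$.

(ii) Right token $u_{q-h}$ crosses edge $x_q-h$ for $0\le h\le q-1$. If $q-1\ge k$, the crossing of $u_q$ saturates edge $x_q$ in the same way. ∎

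Call a run that reaches a trap or a non-final loop **normal** if it has no idle calls and the following form. It begins with a run $D$ without full results. For a trap whose stretch ends in an expert $a$, this is followed by a **wave**: calls on the edges $z,z+1,\dots,a-1$, where $0<a-z<n$, all with full results. In the other cases nothing follows $D$.

**Lemma A.3.** *If a trap, respectively a non-final loop, is reachable for $n$, then a normal run for $n$ reaches one.*

*Proof.* Delete the idle calls, and let $D$ consist of the calls whose result is not full. It is closed under predecessors and contains all calls involving agents who are non-experts at the end. This settles the cases without $a$.

Agent $a$ became an expert in a call on edge $a-1$, because $a+1$ is not an expert. If the caller was already an expert, she in turn became one on edge $a-2$, and so on. These moments strictly decrease, so we arrive at a call on an edge $z$ between two non-experts.

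Make these calls directly after $D$. Each caller has the same sets, and the same reach if she is exceptional, as in the original run. So does each agent of the stretch at the end. ∎

When an agent is exceptional, all other edges have been used. So at most one agent is ever exceptional in a run.

**Lemma A.4.** *Let $n>n_0$. Suppose that a normal run reaches a trap and has an exceptional agent with reach $m\ge n-k$. Then a trap is reachable on a smaller ring.*

*Proof.* Let the exceptional agent be $n$. Split the run after the call that makes her an expert, and call the second part the *tail*. In the first part edge $n$ is unused, and all tokens $1,\dots,m-1$ reach $n$.

The *age* of a call on edge $x$ is $x-l_x$. Lemma 2.4 gives two facts about the first part.

- Every call results in $r_x\ge m$. For $x<m$, use the tokens $x,\dots,m-1$.
- For $k<x<n$, the crossing of edge $x$ by token $x-k$ results in $r_x=n$. Here use the tokens $x-k,\dots,n-1-k$.

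Since no call is idle, the later calls on such an edge carry the tokens $x-k-1,\dots,1$, one each.

Let $F$ consist of the calls of age at most $k$ in the first part. After a call of larger age on edge $x$, all calls on the edges $x-1,x,x+1$ have age larger than $k$. So $F$ is closed under predecessors. After $F$,
$$l_{x+1}=\max(1,x-k)\ \ (1\le x<n),\qquad r_x=n\ \ (k<x\le n).\tag{1}$$
By Fact 2.3(i) we may order the rest of the first part as a *flush*, which carries the tokens $n-k-2,\dots,1$ to agent $n$ one after the other. The agents $k+1,\dots,n$ are then experts. So the tail and the stretch of the trap involve only the agents $0,\dots,k$.

The *profile* of edge $x$ is the set of pairs $(x-l,n-r)$, where $[l,r]$ ranges over the results of its calls in $F$. It is a subset of $[0,k]^2$ and determines the sequence of these results. As $n>n_0$, two edges $x<x'$ in $[2k+2,n-2k-2]$ have the same profile. Put $d=x'-x$ and $n'=n-d$.

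Form a call sequence $F'$ for $n'$. Take the calls of $F$ on the edges up to $x$, and those on the edges from $x'$ on, shifted down by $d$. Identify the $j$-th call on $x$ with the $j$-th call on $x'$. The two orders agree on the common calls, so they have a common extension. By induction, a result $[l,r]$ becomes $[l,r-d]$ in the left part and $[l-d,r-d]$ in the right part.

All callers keep their types. In the left part, a caller whose edge is unused holds only her own secret. Any other caller there has the right half of her window inside $E$, so her type depends only on her position, the two left ends and the distance from the right end to the last agent. In the right part everything is shifted by $d$, and in neither ring does a caller hold any of the secrets $1,\dots,k$.

So $F'$ is a run, and it satisfies (1) with $n'$ in place of $n$. Append the flush. Agent $e$ passing token $v$ has the type that $e+d$ had when passing $v$ in the old flush. Agent $n'$ ends with reach $m-d$. The agents $0,\dots,k$ now have their old types, so the tail can be appended and reaches a trap. ∎

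**Lemma A.5.** *Let $n>2k$ and assume the conclusion of Lemma A.1. Let a normal run $\rho$ reach a trap, respectively a non-final loop, at $y$. Suppose that its exceptional agent, if any, has reach $m<n-k$. Then a $B$-bounded run reaches a jam, or it reaches a trap, respectively a loop.*

*Proof.* **Step 1: marking.** We mark the following calls of $\rho$.

- (M1) Each call on an edge $x$ that enlarges $[l_{x+1},r_x]\cap[x-k,x+k]$.
- (M2) For each moment at which an agent $x$ is late, her edge is unsaturated and $E_x$ is not full: the journeys of $l_x$ and $r_x$ to $x$. If $E_x$ is late as well, also the journey of $l_{x+1}$ to $x+1$.
- (M3) For the final moment: the journey of $l_{y+1}$ to $y+1$. For a trap, also the journey of $l_x$ to each pending agent $x$ of the stretch, and of $r_a$ to its expert $a$, if there is one.
- (M4) If an agent is exceptional, numbered $n$: the journey of token $m-1$ to her.

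We count the marked calls on one edge. (M1) contributes at most $2k+1$.

For the non-experts in (M2), fix one of the $k-1$ possible sizes of $Q_x$. Suppose that $x$ and $x'$ hold, at possibly different moments, intervals $[l,r]$ and $[l',r']$ with $l<l'$ and $r<r'$. Then $x<x'$. Indeed, if $x'\le x$, then $l'\le l$ when the moment of $x'$ is the later one, and $r'\le r$ otherwise. So by Lemma A.2 the edge is crossed by at most $k+1$ of the left tokens and $k$ of the right tokens concerned.

For each late value of $E_x$, the journey of $l_{x+1}$ adds one call on edge $x$ to a journey already counted. This gives at most $k-1$ more calls.

The experts in (M2) lie on the wave. Their left journeys are part of the journey of $l_a$, which is shorter than $2n$ and contributes at most two calls. Their right tokens are those held at the end of $D$, so by Lemma A.2 they contribute at most $k$.

The pending non-experts in (M3) are disabled. Their edges are unsaturated, because $\sigma_1$ is enabled, so they contribute at most $k+1$. The three remaining journeys contribute at most one call each. The total is at most $2k^2+4k+5\le C$.

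**Step 2: what the marks preserve.** Let $\tau$ be a subsequence of $\rho$ that contains the marked calls. We compare the two at corresponding moments.

*(a) The sets $[l_{x+1},r_x]\cap[x-k,x+k]$ agree.*

A call of $\rho$ that adds an element $p$ to this set is marked. Either $p\in\{x,x+1\}$, or $p$ already belongs to the corresponding set of edge $x-1$ or $x+1$. The claim follows by induction and Fact 2.3(ii). In particular, the same edges are used and the same edges are saturated.

*(b) Let edge $x$ be unsaturated and $E_x$ not full in $\rho$. If $x$ is late in $\rho$, she has the same type in both sequences and is pending in both or in neither. If she is not late, she has the same type provided she is pending in both or in neither.*

The second statement follows from (a) for the edges $x-1$ and $x$. For the first, (M2) preserves $l_x$ and $r_x$. If $E_x$ is late, it is preserved too. Otherwise its part in the window is preserved by (a), and $x$ is pending in both sequences.

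It remains to consider an exceptional agent $n$. By (M2), she receives in $\tau$ all tokens up to $k$ that she receives in $\rho$. By (M4) and Fact 2.3(ii), $l_n$ jumps in $\tau$ from above $m$ to $m-1$. So her reach in $\tau$ lies between $\min(m,k+1)$ and $m$. As $m<n-k$, her type is the same.

**Step 3: thinning.** Call a marked call *needy* if in $\rho$ it is made by a pending agent on an unsaturated edge. Let $\tau$ be a shortest subsequence of $\rho$ that contains the marked calls and in which every needy call is made by a pending agent. It has two properties.

*(c) Just before an unmarked call of $\tau$ on edge $x$, agent $x$ is pending and agent $x+1$ is not.*

Let $b_x$ be the bit "$x$ is pending". A call on edge $x$ replaces $(b_x,b_{x+1})$ by $(0,b_x\vee b_{x+1})$, which is a monotone map. If $b_x=0$ or $b_{x+1}=1$, omitting the call therefore lowers no bit at any later moment. This contradicts minimality.

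*(d) The token carried by an unmarked call of $\tau$ later crosses an edge in a needy call.*

Otherwise omit the unmarked call. The journey of every token carried by a needy call is retained. By Fact 2.3(ii), all needy calls still have pending callers.

Consider consecutive unmarked calls of $\tau$ on an edge $e$, carrying tokens $t_1>\dots>t_q$. By (a), all these tokens are below $e-k$. We claim that if $t_{j+1}$ crosses an edge $x\ge e$, then $t_j$ has already crossed edge $x+1$.

By induction on $x$, token $t_j$ has crossed edge $x$, and it is the last one to do so before $t_{j+1}$. Suppose that it has not crossed edge $x+1$. Then $x+1$ is pending and has not called since. By (c), the call carrying $t_{j+1}$ over edge $x$ is marked. It changes neither $r_x$ nor the set in (a), so it lies on a marked left journey. By Fact 2.3(ii), this is the journey of $t_{j+1}$ in $\tau$. But that journey includes the unmarked call on edge $e$, a contradiction.

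By (d), $t_q$ crosses some unsaturated edge $x>e$. By the claim, $t_{q-1-h}$ crosses edge $x+h$ for $0\le h\le q-2$. If $q-2\ge k$, then by Lemma 2.4 the earlier crossing of $t_{q-1}$ would have saturated edge $x$. So $q\le k+1$, and $\tau$ has at most $C+(C+1)(k+1)$ calls on each edge.

**Step 4: $\tau$ is a run, or a prefix of it is a run that reaches a jam.** Consider a call of $\tau$ on edge $x$, and assume that the calls before it form a run. As $\rho$ has no idle calls, $E_x$ is not full.

*Case 1: edge $x$ is unsaturated.* If $x$ is pending in both sequences or in neither, she is enabled by (b). She cannot be pending in $\rho$ only, since by (c) the call would be marked, and hence needy.

Suppose that she is pending in $\tau$ only. By (b) she is not late. In $\rho$ we have $l_x=l_{x+1}$. If this value were at least $x-k$, then by (a) and Fact 2.3(ii) the equality would hold in $\tau$. So it is smaller, and by (a) we have $l_x\le x-k$ in $\tau$. Hence $x$ is enabled or we have a jam.

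*Case 2: edge $x$ is saturated.* If $x$ has type $\sigma_1$ in $\tau$, she is enabled. If she has type $\sigma_2$, she has it in $\rho$ too, and is enabled.

Suppose that she has type $\sigma_0$ and that this type is disabled. By (c) the call is marked, and it can only lie on a marked right journey. Type $\sigma_2$ is enabled by assumption, so the disabled expert $a$, if there is one, has an unsaturated edge. Thus every marked right journey ends on an unsaturated edge.

On the other hand, every call of $\rho$ on a saturated edge $e$ now has a pending caller. She was therefore called after her previous call, so $l_e\le e-k-1$ and $r_{e-1}\ge e+k$. So edge $e-1$ is saturated already. It follows that all later calls of the journey are on saturated edges, a contradiction.

**Step 5: the final moment.** For a trap, each non-expert $x$ of the stretch has $l_x=l_{x'}$, where $x'\ge x$ is a pending agent of the stretch or $y+1$. So (M3) preserves $l_x$ and $l_{x+1}$, and with them whether $x$ is pending. Non-experts remain non-experts, and $a$ remains an expert.

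Hence all agents of the stretch keep their types. This follows from (b) on unsaturated edges and is immediate on saturated ones. For a loop, the same argument applies to $y$ alone. ∎

We can now prove the proposition. For $n\le n_0$, every run without idle calls is $B$-bounded.

(i) Take the least $n$ for which a trap is reachable. We may assume $n>n_0\ge2k+8$, so Lemma A.1 applies. Take a normal run by Lemma A.3. By minimality and Lemma A.4, it has no exceptional agent with reach at least $n-k$. Now apply Lemma A.5.

(ii) By Proposition 3.3(iii), no jam is reachable. For a non-final loop with $n>n_0$, apply Lemmas A.1, A.3 and A.5.

If a final loop is reachable, the guard is true whenever $E_x$ is full, on a ring of any size. For $n=3$ a fair computation reaches no trap, so it makes all agents experts. It therefore reaches a final loop. ∎

### Proof of Proposition 4.1

Since $x$ is roomy, $r_x+c<l_x+n$. Her view determines the tokens she has received and sent.

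(i) Suppose that $p\in X_{x-1}$. In every sequence with the same view, left token $p$ crosses edge $p$, so edge $p$ is used before edge $p-1$. If $x+c$ held $p$ but not $p+1$, then right token $p$ would have crossed edge $p-1$. This requires the opposite order. So $\mathit{In}(p)$ holds.

Suppose that $p\notin X_{x-1}$, and let $l$ be the present value of $l_x$. Build a sequence with the same view in three stages.

1. Make calls on the edges $p-1,p-2,\dots,l-1$. This takes right token $p$ to agent $l-1$ and moves each left token $v\in[l,p-1]$ to agent $v+1$.
2. Perform the replay, fetching these tokens from their new positions. Agent $l-1$ takes no part in it.
3. Make calls on the edges $l+n-2,l+n-3,\dots,x+c$. Now $r_{x+c}=p+n$.

Each call on edge $x$ carries a new token. So at most $c-1$ of these calls carry a token in $[l_{x+1},p+1]$. After the first of them, the replay contains at most $c-2$ descending sequences of inserted calls. Each advances a left token by at most one agent, so $l_{x+c}>p+1$. Hence $x+c$ holds $p$ but not $p+1$.

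(ii) In some sequence with the same view we have $l_{x+c}\equiv p\pmod n$. Both numbers lie in $[l_x,x+c]$, so they are equal. Hence $p$ has crossed edge $x$.

(iii) Take the past of $x$. It involves only agents in $[l_x,r_x]$. It contains the calls on edge $x+1$ made before the last call on edge $x$. It contains no later ones, since a chain of precedences from them to $x$ would have to go round the ring. So it ends with $l_{x+2}=u$.

Append calls on the edges $x+2,\dots,x+c-1$. Now $l_{x+c}=u>l_x$ and $r_{x+c}\le\max(r_x,x+c)<l_x+n$. So $x+c$ holds $u$ but not $u-1$. ∎

### Proof of Proposition 4.2

Consider the end of a computation. An expert is not roomy, so she is disabled only if she knows that her successor is an expert. Hence if one agent is an expert, all are.

Suppose that none is. Then every pending agent satisfies the first conjunct of the guard, and so is roomy and critical. Some agent $x$ is pending, because $l_{x+n}=l_x+n$.

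Let $s=l_{x+1}$, and let $u>s$ be as in Proposition 4.1(iii). Since $x$ is critical, $u\ge s+3$. So the tokens $s+1$ and $s+2$, which are smaller than $x$, never reached $x+2$.

Let $x'\ge x+1$ be the largest integer with $l_{x'}=s$. Then $l_{x'+1}\ge s+3$. So $x'$ is pending and not critical, a contradiction. ∎

### Proof of Proposition 4.3

Restrict the run to the past of the agent for whom *Stop* holds. All callers in it are roomy. From now on rows refer to the end of this run.

For an integer $p$, let $T(p)$ be the least $x\ge p$ with $p\notin X_x$. For a unit $U$, let $T(U)$ be the value of $T$ at its bit. If $U$ occurs in row $x$, it is alive there iff $x<T(U)$.

**Every occurrence is checked.** Let $(s,\alpha)$ occur in row $x$. By Proposition 4.1(ii), agent $x$ was critical when she sent the token following $s$. So *Birth* or *Step* held. If *Step* held, then by the same proposition its letter was $\alpha$, and the unit occurs in row $x-1$. If *Birth* held, then the unit is alive in row $x$ and
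$$T(p)\ge x\quad\text{for all }p\in[s-1,s+W].\tag{2}$$
After a row in which a unit with separator $s$ occurs, *Birth* is impossible at $s$, since token $s+1$ is gone. So all occurring units with the same separator have the same letter. In particular, all occurring contexts of a unit consist of the same units.

**Dead units.** Let $U$ occur dead and have a letter other than $O$. Going back through the rows, we find that $U$ occurs dead in row $T(U)$ and alive in row $T(U)-1$. So alternative 2 of *Step* held for agent $T(U)$. Thus a context of $U$ occurs in row $T(U)-1$, the source $U'$ is dead there, and the zero test was passed if it applies. This gives $T(U')\le T(U)-1$.

The live occurrence of $U$ in row $T(U)-1$ gives the converse inequality, by (2) or by alternative 2. Hence
$$T(U)=T(U')+1.\tag{3}$$

Start from the dead unit in *Stop* and follow sources. Separators increase and are bounded, so we arrive at a unit $O$. On the way we obtain consecutive blocks $\beta_0,\dots,\beta_t$ with the following properties:

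- $\beta_0$ is initial, each later block may follow the one before it, and the next state of $\beta_t$ is halting;
- the unit $Z_0$ of each block occurs dead;
- all units of the blocks before $\beta_t$ occur.

Put $\mathrm{val}(O)=T(O)$, and give every other unit the value of its source plus one. By (3), $T(U)=\mathrm{val}(U)$ for each of these units that occurs dead.

**The blocks follow $M$.** We prove two statements by induction on $j$. First, $\beta_1,\dots,\beta_j$ are the blocks of the first $j$ steps of $M$. Second, if a unit $U$ of $\beta_j$ occurs alive in row $x$, then $x<\mathrm{val}(U)$.

Let $j\ge1$, and let $Z_0,Z_1,Z_2$ be the units of $\beta_{j-1}$. By induction, $\mathrm{val}(Z_h)-\mathrm{val}(Z_0)$ is the value of counter $h$ after $j-1$ steps. The zero test of $\beta_j$ was passed on row $\mathrm{val}(Z_0)$. In that row $Z_h$ is dead iff $\mathrm{val}(Z_h)\le\mathrm{val}(Z_0)$, that is, iff counter $h$ is zero. So $\beta_j$ has the right state and flags, which proves the first statement.

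For the second, take the units of $\beta_j$ in order. The statement is trivial for $O$. If *Step* held for $U$ in row $x$, its source occurs alive in row $x-1$, and we use the statement for the source. If *Birth* held, let $V$ be the unit $Z_0$ of $\beta_{j-1}$, or $O$ if $j=0$. By (2), $x\le T(V)=\mathrm{val}(V)$. Since the counters are non-negative, $\mathrm{val}(V)<\mathrm{val}(U)$.

So $M$ halts after $t$ steps. ∎

### Proof of Proposition 4.4

Write down the initial block and the blocks of the steps of $M$, ending with $Z_0$ of the last block. Lay these letters out as a chain of live units, with largest token $-1$ and smallest token $-L$. Call this set of tokens the *tape*. Put $\mathrm{val}(O)=1$, define the other values through sources as before, and choose an integer $b$ larger than all of them.

For $p=-1,-2,\dots,-L$ in turn, carry token $p$ to agent $e(p)$ by calls on the edges $p,\dots,e(p)-1$, where
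$$e(p)=\begin{cases}0&\text{if }p\text{ is not on the tape},\\ \mathrm{val}(U)&\text{if }p\text{ is the bit of }U,\\ b&\text{if }p\text{ is the separator of the last unit},\\ b+L+p&\text{otherwise.}\end{cases}$$
Let $n=2N$ with $N>b+2L+c$. All callers are pending and roomy. We check that they are enabled.

**Case 1: $x\le0$.** The agent receives consecutive tokens, so *Stop* fails. If $v=s-1$, then she is making her first call or *Birth* holds. Otherwise she is making her first call or $s-v\ge3$. A first call, or one with $s-v\ge3$, is not critical.

**Case 2: $x\ge1$.** When she calls, she has received an initial part of the tape, in which $U$ is dead iff $\mathrm{val}(U)\le x-1$. Either she has received only one token below $s$, or $s-v\le2$. So *Stop* fails. There are three possibilities.

- She sends the first token or a separator. Then she is not critical.
- The last token she sent was a bit. At that call, $l_{x+2}$ was the separator just above it. By Proposition 4.1(iii), she is not critical.
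- The last token she sent was the separator of $U=(s,\alpha)$. At that call $l_{x+2}=s+g(\alpha)$, because $e(s+g(\alpha))>e(s)>x$. So $\mathit{Out}(s+g(\alpha))$ holds. If $\alpha\ne O$, then $v=s-2$ iff $\mathrm{val}(U)\le x$, that is, iff the source is dead in row $x-1$. The zero test is required only when $x=\mathrm{val}(U)$, and then it is passed, since the flags are those of the run of $M$. So *Step* holds.

The sequence is therefore a run. At its end agent $b$ has sent the largest token of the last unit and has received that unit dead. So *Stop* holds for her.

Perform also the translate of this run by $N$, which involves different agents. Now *Stop* holds for $b$ and $b+N$. As long as neither calls, $l_b\ge l_{b+1}-N$, and so $r_b-l_b\le b+2L+N$. Hence $b$ stays roomy and *Stop* stays true, and the same holds for $b+N$. These two agents never call again and never become experts. Since $P_M$ terminates, it is incorrect for $n$. ∎
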